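# An Arbitrarily Small Delay Can Make Closest-Point Vector Fields on Lie Groups Repel Their Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closest-point vector fields steer a robot to a curve in a Lie group. They are discontinuous where the closest point is not unique, and this set of measure zero is usually regarded as harmless. We show that it can defeat the controller from nearly all initial states in a ball around the curve. We consider any connected matrix Lie group of dimension at least three, the logarithmic or a left-invariant Riemannian distance, and any admissible gains that depend on the distance alone. For every $\varepsilon>0$ we construct a smooth constant-speed closed curve with the following property. Under every sufficiently small positive feedback delay, all but a fraction $\varepsilon$ of the states in a ball around the curve end up, and remain, at a distance from it that does not shrink with the delay. The ball is small for a general group and arbitrarily large in Euclidean space. The curve, which is long and tightly wound, can be made arbitrarily small compared with the final distance. The failure persists under $C^1$ perturbations of the curve and needs no noise. Fast sampling without delay brings the same states arbitrarily close to the curve.

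## I. Introduction

A robot guided by a vector field repeatedly measures its pose, evaluates the field and applies the resulting twist. For the closest-point fields of [1], [2], the evaluation is a search over the whole target curve, which took about 9 ms in the manipulator experiment of [1]. The twist applied is therefore always the one computed for an earlier pose.

The construction was introduced for Euclidean space in [2]. Bartelt, Pimenta, Yao and Gonçalves [1] extended it to connected matrix Lie groups. They prove that the state approaches either the curve or a singular set $\mathcal P$, and that small maneuvers can escape $\mathcal P$. They describe this as convergence from almost all initial conditions. Later work accelerates the search, and regards reaching a point with several closest points as practically impossible because such points form a null set [3]. Crossings of the singular set are analyzed for a Riemannian variant in [4], and a smooth version of the Euclidean field is given in [5]. Topological obstructions force some trajectories of continuous guiding fields to fail [6], but those may fill only a null set.

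Discontinuous feedback is known to work under sample-and-hold implementation [7] and to be vulnerable to measurement errors [8], [9]. In the usual negative results, the error is chosen adversarially and holds a state that starts near the discontinuity. Closest to our mechanism is the theory of delayed relays. These can have stable periodic orbits [10], and a delay can influence the sliding motion along intersecting switching surfaces [11]. A cycle of the rescaled dynamics is also used in [12] to attract subgradient iterates to a non-minimizer. Our proof shares this general pattern. The difficulty here is that, by the orthogonality property of [1], *every* branch of the field decreases the distance to its own closest point. To our knowledge, a failure of these fields under a plain constant delay, on a set of initial states independent of the delay, has not been shown before.

Our contributions are:

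1. an explicit delayed relay with three branches that captures its trajectories and produces a net drift away from the target;
2. its realization by a $C^1$-open set of curves in every connected matrix Lie group of dimension $m\ge3$, trapping all but a fraction $\varepsilon$ of a ball (a small ball for general groups, any ball in $\mathbb R^m$);
3. the consequence that, even without delay, $\mathcal P$ cannot be ignored for almost all initial states.

The local guarantee of [1], in a tube free of $\mathcal P$, does survive a small delay. Our example shows that it has no almost global counterpart.

Section II recalls the field and defines its delayed implementation. Section III contains the construction and the proofs. Section IV discusses limitations and open questions.

## II. Preliminaries

### A. Mathematical notation

Let $G$ be a connected matrix Lie group of dimension $m$. A basis of its Lie algebra gives an isomorphism $\mathcal S:\mathbb R^m\to\mathfrak g$, and we write $e^{x}=\exp\mathcal S(x)$. The system is $\dot H=\mathcal S(\xi)H$. For a function $\varphi$ on $G$, we write $\partial_\xi\varphi(H)=\frac{d}{ds}\varphi(e^{s\xi}H)|_{s=0}$.

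### B. Vector field review

Let $\widehat D$ be a left-invariant distance function in the sense of [1]. Put $f(H)=\widehat D(H,I)$, so that $\widehat D(H,W)=f(W^{-1}H)$, and put $\mathcal B_R=\{f\le R\}$.

**Definition II.1 (Regular distance).** We call $\widehat D$ *regular* if

- $f$ is bounded away from zero outside each neighborhood of $I$;
- $f^2$ is smooth near $I$, and $f(e^x)^2=|x|^2+O(|x|^3)$ for the norm $|\cdot|$ of some inner product $\langle a,b\rangle=a^\top Mb$.

The distance $\|\log(H^{-1}W)\|_F$ of [1] is regular, as is every left-invariant Riemannian distance. Throughout, $\widehat D$ is regular, and lengths and orthogonality in $\mathbb R^m$ refer to this inner product. The *Euclidean case* is the translation group with $f(e^x)=|x|$ and $M=I$.

Define the gradient $p(H,W)$ by $\langle p(H,W),\xi\rangle=\partial_\xi\widehat D(\cdot,W)(H)$. Let $H_d:\mathbb R/\mathbb Z\to G$ be a $C^1$ embedding with image $\mathcal C$, and define its twist $\xi_d$ by $H_d'=\mathcal S(\xi_d)H_d$. Let $D(H)=\min_s\widehat D(H,H_d(s))$. If $s^*$ is a minimizer and $W=H_d(s^*)$, the field of [1] is

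$$\Psi(H)=-k_N(D)\,Mp(H,W)+k_T(D)\,\xi_d(s^*).\tag{1}$$

As in the experiment of [1], the gains are continuous functions of $D$, with $k_T>0$, $k_N(0)=0$, and $k_N>0$ elsewhere. The singular set $\mathcal P$ contains all points with several minimizers. At such points we allow any choice of $s^*$.

Left-invariance gives $\widehat D(H,e^{s\xi}W)=\widehat D(e^{-s\xi}H,W)$. Hence every minimizer at which $\widehat D$ is smooth satisfies the orthogonality relation of [1],

$$\langle p(H,W),\xi_d(s^*)\rangle=0.\tag{2}$$

We abbreviate $p=p(H,I)$ and $u=p/|p|$.

**Lemma II.2.** As $f\to0$, we have $|p|=1+O(f)$, $u(e^x)=x/|x|+O(|x|)$, and

$$f\,\partial_\xi p=\xi-\langle\xi,u\rangle u+O(f|\xi|).\tag{3}$$

Formula (3) also holds for $f\,\partial_\xi u$. These remainders vanish in the Euclidean case. On a compact set on which $f$ is smooth and positive, and for bounded $x$,

$$\begin{aligned}\widehat D(H,e^{\delta x})&=f-\delta\langle p,x\rangle+O(\delta^2),\\ \langle p(H,e^{\delta x}),\xi\rangle&=\langle p,\xi\rangle-\delta\langle\partial_\xi p,x\rangle+O(\delta^2|\xi|).\end{aligned}\tag{4}$$

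*Proof.* In exponential coordinates, $\nabla f=x/|x|+O(|x|)$ and $\nabla^2f=(I-\nabla f\otimes\nabla f)/f+O(1)$. The twist $\xi$ acts as a smooth field $\xi+O(|x||\xi|)$. This gives the first assertions. For (4), expand $f(e^{-\delta x}H)$ in $\delta$ and differentiate in $H$. ∎

### C. Delayed implementation

Let $\eta\in(0,1/2)$ be the absolute constant of Lemma III.3 below.

**Definition II.3 (Delayed trajectory).** A *$\tau$-delayed trajectory* from $H_0$ is a locally Lipschitz curve, equal to $H_0$ for $t\le0$, such that for almost every $t>0$

$$\dot H(t)=\mathcal S\bigl(\Psi(H(\sigma(t)))\bigr)H(t),\qquad |t-\sigma(t)-\tau|\le\eta\tau .$$

Here $\sigma$ and the choice of minimizers are measurable.

This includes the constant delay $\sigma(t)=t-\tau$, and sampling with latency $\tau$ and any period up to $\eta\tau$. For a Borel tie-breaking rule, the trajectory is obtained by integrating over successive intervals of length $\tau/2$.

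## III. Delayed Vector Fields in Matrix Lie Groups

The following is a weak form of robust almost global convergence.

**Problem III.1.** Is it true, for almost every $H_0$ and every $r>0$, that the $\tau$-delayed trajectories from $H_0$ eventually stay in $\{D\le r\}$ once $\tau$ is small enough?

We first record two positive answers to related questions. We then build a counterexample from a planar relay, three tangent fields on a sphere, and a curve that realizes them.

### A. Guarantees that survive

The next result is a standard argument in the spirit of [7].

**Proposition III.2.** Let $0<r<R$. Suppose that $\mathcal B_{2R}$ is compact, and that $f$ is smooth with $p\ne0$ on a neighborhood of each of its points other than $I$. Every trajectory with $D(H_0)\le R$ eventually stays in $\{D\le r\}$ in each of these cases:

1. the field is sampled and held with a sufficiently small period and no latency;
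2. the delay $\tau$ is sufficiently small, and every point with $D\le2R$ has a unique closest point.

*Proof.* By (2) and compactness, $\langle p(H,W),\Psi(H)\rangle\le-\mu<0$ for $r/2\le D\le2R$ and all closest points $W$.

In case 1, let $W_k$ be the closest point chosen at the sampling time $t_k$. If $r/2\le D(H(t_k))\le R$, then until the next sample
$$D(H(t))\le\widehat D(H(t),W_k)\le D(H(t_k))-\mu(t-t_k)/2.$$

In case 2, $\Psi$ is uniformly continuous on $\{r/2\le D\le2R\}$. Hence $\dot D\le-\mu/2$ whenever $3r/4\le D\le3R/2$.

In both cases speeds are bounded, so $D$ changes by $o(1)$ during one period or delay. The claim follows. ∎

### B. A planar relay

For $y\in\mathbb R^2$, set

$$d_0(y)=0,\qquad d_1(y)=\frac{y_1}{78},\qquad d_2(y)=\frac{y_1}{78}+y_2,$$
$$F_0=(-1,-1),\qquad F_1=\Bigl(\frac92,\,4\Bigr),\qquad F_2=\Bigl(-\frac15,\,-\frac1{30}\Bigr).$$

The $d_i$ will represent the distances to three parts of the curve, minus the distance to the first part. The $F_i$ will represent the corresponding branches of the field.

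Let $\Omega_i$ be the open set where $d_i$ is strictly the smallest. Then $\Omega_0$ contains the quadrant $Q=\{y_1>0,\ y_2>0\}$. Also $\Omega_1=\{y_1<0<y_2\}$ and $\Omega_2\supset\{y_1\le0,\ y_2<0\}$. Direct computation gives

$$39F_0+10F_1+30F_2=0,\qquad 39d_0(F_0)+10d_1(F_1)+30d_2(F_2)=-\tfrac12 .$$

The first identity is, up to scaling, the only linear relation among the $F_i$. There is therefore a linear form $\ell$ with

$$\ell(F_i)-d_i(F_i)=c:=\tfrac1{158},\qquad i=0,1,2.\tag{5}$$

The positivity of $c$ will produce the repulsion. The next lemma shows that a unit delay keeps the relay cycling. Put $\beta=0.265$.

**Lemma III.3.** There is $\eta\in(0,1/2)$ with the following property. Let $y$ be Lipschitz on $[-1-\eta,8]$, with $y\in Q$ for $t<0$ and $y(0)=(0,b)$, where $b\ge\beta$. Suppose that for almost every $t>0$

$$|\dot y(t)-F_{i(t)}|\le\eta,\qquad i(t)\in\arg\min_i d_i(y(\sigma(t))),\qquad|t-\sigma(t)-1|\le\eta .$$

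Then there is $t^*\in(2,7)$ such that $y\in Q$ on $[t^*-1-\eta,t^*)$ and $y(t^*)=(0,b')$, where

$$\beta+\tfrac1{2000}\le b'\le\max(b,1)-\tfrac12 .$$

*Proof.* We first solve the case $\eta=0$. On $[0,1]$ we have $y=(-t,b-t)$. Put $s_2=2/9$.

*Case $b\ge1$.* The velocity becomes $F_1$ at time $1$. The state lies in $\Omega_1$ on $(0,1+s_2)$, except possibly at $t=1$, and then enters $Q$. Thus $F_1$ acts on $(1,2+s_2)$, at the end of which $y_1=9/2$. Then $F_0$ acts until $y_1$ vanishes again. The quantity $y_2-y_1$ changes at the rates $0$, $-1/2$, $1/6$ under $F_0$, $F_1$, $F_2$. Hence $b'=b-11/18$.

*Case $\beta\le b<1$.* Put $s_1=(1-b)/4$, so that $s_1<s_2<b$. The state lies in $\Omega_1$ on $(0,b)$ and in $\Omega_2$ on $(b,1]$. On $[1,1+b]$ the velocity is $F_1$, so
$$y(1+s)=\bigl(-1+\tfrac92s,\ b-1+4s\bigr).$$
The state therefore leaves $\Omega_2$ for $\Omega_1$ at time $1+s_1$, and enters $Q$ at time $1+s_2$. As long as it stays in $Q$ afterwards, the velocities are:

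| Interval | $(0,1)$ | $(1,1+b)$ | $(1+b,2+s_1)$ | $(2+s_1,2+s_2)$ | later |
|---|---|---|---|---|---|
| Velocity | $F_0$ | $F_1$ | $F_2$ | $F_1$ | $F_0$ |

It does stay in $Q$ until the final leg returns it to $y_1=0$. Indeed,
$$y(1+b)=\Bigl(\tfrac92b-1,\ 5b-1\Bigr),\qquad y(2+s_1)=\Bigl(\frac{19b-5}{4},\ \frac{121b-25}{24}\Bigr)$$
both lie in $Q$, because $b\ge\beta>5/19$. Moreover, $y_1(2+s_2)=(47b-11)/8\in(0,9/2)$. In total, $F_1$ acts for a time $5b/4-1/36$ and $F_2$ for a time $5(1-b)/4$. Hence

$$b'=\frac b6+\frac29 .$$

In both cases, $\beta+0.001<b'\le\max(b,1)-11/18$ and $2+s_2<t^*<7$. Also, $y\in Q$ on $(1+s_2,t^*)$, and $y_1$ changes sign at $t^*$.

Now suppose that the lemma fails for solutions $y^n$ with $\eta_n\to0$. We may assume $b_n\to b\in[\beta,\infty]$. We claim that $y^n-(0,b_n)$ converges uniformly on $[0,t^*+1/2]$ to the displacement of the exact solution. If $b=\infty$, only the sign of $y_1$ matters, and we use the displacement of the first case.

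The claim is clear on $[0,1]$. Suppose that it holds on $[0,k]$. For almost every $t$ in the next unit interval, the exact solution at time $t-1$ lies in an open set $\Omega_i$. So $i_n(t)=i$ for large $n$, and dominated convergence extends the claim to that interval.

Consequently, the first zero of $y^n_1$ after time $2$ tends to $t^*$. Since $t^*-1>1+s_2$, the solution $y^n$ lies in $Q$ during the preceding time $1+\eta_n$. The bounds on $b'$ hold with room to spare, which is a contradiction. ∎

### C. Tangent fields on the sphere of directions

From now on $m\ge3$. Choose a unit vector $n\in\mathbb R^m$ and a plane $E\perp n$. The numbers $39$, $10$, $30$ are the sides of a nondegenerate triangle. So there are *unit* vectors $e_0,e_1,e_2$ spanning $E$ with $39e_0+10e_1+30e_2=0$. This is what will allow a curve of constant speed.

Define a linear map $\Lambda:\mathbb R^m\to\mathbb R^2$ and points $a_i\in E$ by

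$$\Lambda e_i=F_i,\qquad\Lambda|_{E^\perp}=0,\qquad\langle a_i,v\rangle=-d_i(\Lambda v).$$

The $a_i$ are distinct, and $a_0=0$. Let $z(u)$ be the component of $u$ orthogonal to both $E$ and $n$. On the unit sphere, put
$$Z=\{|u-n|\le\zeta\},\qquad K=\{|u-n|\ge2\zeta\}.$$

**Lemma III.4.** For small $\kappa>0$ and $0<\zeta\le\kappa/10$, there are $B>0$ and unit tangent fields $w_0,w_1,w_2$ on the sphere, not everywhere continuous, with the following properties.

(a) The three fields coincide off $Z$. On $Z$ they are smooth, $w_i=e_i+O(\kappa)$, and $\langle w_i,z\rangle\le-\kappa|z|/8$ where $|z|=\zeta/4$.

(b) If $u\in Z$, $|\Lambda u|\le4B$ and $|z|\le\zeta/4$, then $|u-n|\le\zeta/2$.

(c) Every $w_0$-orbit from $K$ crosses $\{(\Lambda u)_1=0\}$ transversally at a point with $|u-n|<\zeta/8$ and $|(\Lambda u)_2-B|<B/4$. The orbit segments up to these crossings have bounded length, and fill a compact set near which $w_0$ is smooth. Before its crossing, each segment satisfies $\Lambda u\in Q$ wherever it lies in a fixed neighborhood of $Z$.

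*Proof.* On the cap $Z'=\{|u-n|<2\zeta\}$, let $v_i(u)$ be the normalized tangential part of $e_i-\kappa z(u)/\zeta$. The radial part that is removed has size at most $3\zeta$. The estimates in (a) follow for $v_i$.

Choose $B$ so that $v\in E$ and $|\Lambda v|\le4B$ imply $|v|\le\zeta/4$. This gives (b).

Let $u^*\in Z$ satisfy $z(u^*)=0$ and $\Lambda u^*=(0,B)$. Then $|u^*-n|<\zeta/8$. The backward $v_0$-orbit of $u^*$ runs along the great circle toward $-e_0$. Its points have the form $au^*-be_0$ with $a,b>0$, and $\Lambda$ maps them to $(b,aB+b)\in Q$.

Follow this orbit backward until $|u-n|=3\zeta/2$, and take a small closed cap $O$ about the point reached, disjoint from $Z$. The $v_0$-orbits from $O$ remain in $Z'$, with $\Lambda u\in Q$, until they cross $(\Lambda u)_1=0$ transversally near $u^*$.

The complement of $Z$ is an open ball containing $O$ and the compact set $K$. Hence some diffeomorphism $\Theta$ of the sphere is the identity near $Z$ and satisfies $\Theta(O)\supset K$. Let $w_0$ be the normalized push-forward of $v_0$ on $\Theta(Z')$, and any unit tangent field elsewhere. Let $w_i=v_i$ on $Z$ and $w_i=w_0$ off $Z$. The $w_0$-orbits from $K$ are images under $\Theta$ of $v_0$-orbits from $O$, which gives (c). ∎

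### D. The target curve

**Lemma III.5.** For every small $\theta>0$ there are $\omega>0$ and a smooth simple closed curve $\gamma$ in $\mathbb R^m$, containing disjoint compact pieces $\Gamma_i\subset\{|x-a_i|\le\theta\}$, with the following property. Let $u$ be a unit vector, and let $x\in\gamma$ have unit tangent $T$, with

$$\langle u,x\rangle\ge\max_\gamma\langle u,\cdot\rangle-\omega,\qquad|\langle u,T\rangle|\le\omega .$$

Then $x\in\Gamma_i$ for some $i$, and $|T-w_i(\bar u)|\le\theta$ for some $\bar u$ with $|\bar u-u|\le\theta$. The rest of $\gamma$ lies in a bounded open set, the *core*, within which it may be rerouted freely.

*Proof.* Let the core be the open $\theta/2$-neighborhood of the triangle $a_0a_1a_2$. Take a finite $\mu$-net $\{u_j\}$ of the sphere. Let $\Gamma_i$ be the union over $j$ of the parabolic arcs

$$x_{ij}(s)=a_i+(\theta-Ns^2)u_j+s\,w_i(u_j),\qquad Ns^2\le3\theta/4 .$$

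For large $N$, these arcs are disjoint, lie in the stated balls, and end in the core. Since $m\ge3$, disjoint arcs in the core join them into a smooth simple closed curve that respects their orientations.

Put $h=\max_i\langle u,a_i\rangle$. The maximum of $\langle u,\cdot\rangle$ on $\gamma$ is at least $h+\theta(1-\mu^2/2)$. On the core this function is less than $h+\theta/2$. For small $\mu$ and $\omega$ we therefore have $x=x_{ij}(s)$ for some $i,j,s$, and

$$(\theta-Ns^2)\langle u,u_j\rangle+|s|\ge\theta(1-\mu^2/2)-\omega .$$

It follows that $|u-u_j|^2\le\mu^2+2(\omega+|s|)/\theta$. This is at most $(\theta/8)^2$ if $\mu$ is small, $N$ is large and $\omega$ is small.

Finally, $T=\cos\psi\,w_i(u_j)+\sin\psi\,u_j$ with $\cos\psi>0$, and $|\sin\psi|\le\omega+|u-u_j|\le\theta/4$. Take $\bar u=u_j$. ∎

Given $A>0$ and a small $\delta>0$, the *model curve* is $H_d=e^{\delta\gamma}$. We lengthen it by a coil inside the core until $\int|\xi_d|=L:=A/\delta$, and parametrize it so that $|\xi_d|\equiv L$.

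### E. Closed-loop estimates

Fix a shell $\Sigma=\{r\le f\le3R\}$, where $r>0$ and $R$ is small enough for Lemma II.2 to apply. In the Euclidean case $R$ is arbitrary, and every term $O(R)$ below is absent. The target is the model curve, or any curve in a $C^1$ neighborhood of it.

We write $o(1)$ for quantities made uniformly small on $\Sigma$ by choosing first $\delta$, and then this neighborhood and $\tau$. The constants in $O(\theta+R)$ depend only on $G$, $\mathcal S$, $\widehat D$ and the fixed vectors $e_i$, $a_i$.

Let $D_i(H)$ be the distance from $H$ to the part of the target that corresponds to $\Gamma_i$. Define $y(H)\in\mathbb R^2$ and the rate $\alpha(H)$ by

$$d_i(y)=\frac{D_i-D_0}{\delta}\quad(i=1,2),\qquad\alpha=\frac{L\,k_T(f)}{f}.$$

Along a delayed trajectory, let $T(t)$ be the unit vector along the twist $\xi_d(s^*)$ selected at $H(\sigma(t))$.

**Lemma III.6.** While the trajectory lies in $\Sigma$, the selected closest point belongs to a piece $i=i(t)$ that minimizes $d_i(y(\sigma(t)))$. There is $\bar u$ with $|\bar u-u|\le2\theta$ and $|T-w_i(\bar u)|\le2\theta$. Moreover, almost everywhere,

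$$y=\Lambda u+\mathcal E,\qquad\dot u=\alpha(T+\mathcal E),\qquad\dot y=\alpha(\Lambda T+\mathcal E),\tag{6}$$

$$\dot D_0=\delta\alpha\bigl(\langle T,a_i\rangle+\mathcal E\bigr)-k_N(f)\langle p,Mp\rangle,\tag{7}$$

where each $\mathcal E$ is $O(\theta+R)+o(1)$. Also, $\dot f$ is bounded independently of $\delta$.

*Proof.* By (4), a closest point $W=e^{\delta x}$ maximizes $\langle u,x\rangle$ over the curve up to $o(1)$. By (2), its unit tangent is orthogonal to $u$ up to $o(1)$. Here we use that the twist of $e^{\delta\gamma}$ is $\delta\gamma'+O(\delta^2|\gamma'|)$, and that the state moves only $O(\tau L)$ during one delay. Lemma III.5 now gives the first two assertions. For a perturbed target, apply it to the point of $\gamma$ with the same parameter.

The normal term of (1) is bounded, while $L\to\infty$. So the applied twist is $\xi=Lk_T(f)(T+o(1))$. By (3), both $\partial_\xi p$ and $\partial_\xi u$ equal $\alpha(T+\mathcal E)$. This gives $\dot u$.

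Let $W_j=e^{\delta x_j}$ realize $D_j(H(t))$, so that $|x_j-a_j|\le2\theta$. The first line of (4) gives $(D_j-D_0)/\delta=d_j(\Lambda u)+\mathcal E$, which is the formula for $y$.

The function $D_j(H(\cdot))$ is Lipschitz, and $\widehat D(H(\cdot),W_j)$ touches it from above at time $t$. Thus $\dot D_j=\langle p(H,W_j),\xi\rangle$ almost everywhere. The second line of (4) gives

$$\dot D_j-\dot D_0=-\delta\langle\partial_\xi p,x_j-x_0\rangle+O(\delta^2L)=\delta\alpha\bigl(d_j(\Lambda T)+\mathcal E\bigr),$$

which is the formula for $\dot y$.

For (7), apply (2) at $H(\sigma(t))$. Passing from $H(\sigma(t))$ to $H(t)$ costs $O(\tau L^2)=o(1)$, so

$$\langle p(H,W),\xi\rangle=-k_N(f)\langle p,Mp\rangle+o(1).\tag{8}$$

By (4), $\dot D_0$ exceeds the left side of (8) by $\delta\langle\partial_\xi p,x-x_0\rangle+O(\delta^2L)$. This equals $\delta\alpha(\langle T,a_i\rangle+\mathcal E)$. The factor $\delta\alpha=Ak_T(f)/f$ is bounded below on $\Sigma$, so it absorbs the $o(1)$ term in (8).

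Finally, $\dot f=\langle p,\xi\rangle$ differs from the left side of (8) by $O(\delta L)=O(A)$. ∎

### F. Non-convergence results

We can now answer Problem III.1.

**Theorem III.7.** Let $m\ge3$, let $\widehat D$ be regular, and let the gains be as in Section II-B. For each $\varepsilon\in(0,1)$ there is $R_0>0$, with $R_0=\infty$ in the Euclidean case, such that the following holds for every $R\in(0,R_0)$.

There are $r_*\in(0,R)$ and a compact set $U\subset\mathcal B_R$ containing at least a fraction $1-\varepsilon$ of the Haar measure of $\mathcal B_R$. Every neighborhood of $I$ contains a smooth, simple, closed, constant-speed curve for which there are $\tau_0,\bar t>0$ such that:

1. for every $\tau\in(0,\tau_0]$, every $\tau$-delayed trajectory from $U$ stays away from the curve at all times, and satisfies
$$r_*\le D(H(t))\le3R\qquad\text{for all }t\ge\bar t;$$
2. the same holds for every target in a $C^1$ neighborhood of this curve.

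If $k_N/k_T$ is nondecreasing, one can take $r_*=R/(8C_0^2)$. Here $C_0$ depends only on $\widehat D$ and $\mathcal S$, and equals $1$ in the Euclidean case.

*Proof.* **Step 1: choice of parameters.** Choose $\kappa$ so small that replacing $e_i$ by $e_i+O(\kappa)$ changes $\Lambda e_i$ by at most $\eta/4$, and changes $\ell(\Lambda e_i)+\langle e_i,a_i\rangle$ by at most $c/4$. Choose $\zeta\le\kappa/10$ so that the cap of radius $3\zeta$ occupies less than $\varepsilon/4$ of the sphere. Fix the fields of Lemma III.4.

Next choose $\theta$ and $R_0$ so that the errors $\mathcal E$ are as small as Steps 2 to 4 require. Those requirements involve only the objects already fixed. By Lemma II.2, after reducing $R_0$ in the non-Euclidean case, the set

$$U=\{\varepsilon R/8\le f\le R,\ u\in K\}$$

has the required measure.

Let $C_0\ge1$ satisfy $C_0^{-1}\le\langle p,Mp\rangle\le C_0$ for $0<f\le3R_0$. Put

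$$\chi(s)=\frac{s\,k_N(s)}{k_T(s)},\qquad A=\frac{\chi(2R)}{2cC_0}.$$

Since $\chi(s)\to0$ as $s\to0$, there is $r_*\in(0,R)$ with $\chi\le\chi(2R)/(8C_0^2)$ on $(0,2r_*]$. If $k_N/k_T$ is nondecreasing, $r_*=R/(8C_0^2)$ works. Let $\Sigma$ have inner radius $r=\frac12\min(r_*,\varepsilon R/8)$. Finally, take the model curve with $\delta$ small, and then take its neighborhood and $\tau_0$ small.

**Step 2: the trajectory reaches the relay.** Let $H_0\in U$. Call the segment of Lemma III.4(c) that starts at $u(H_0)$, prolonged slightly past its crossing, the reference segment. Let $t_0$ be the first time at which $|u-n|\le\zeta/2$ and $y_1=0$.

Suppose that $t<t_0$ and that $u$ has so far remained close to the reference segment. Then $y\in Q$ at every earlier time at which $u$ was near $Z$. Away from the crossing, this follows from Lemma III.4(c) and (6). Near the crossing, $y_2>0$, and $y_1$ has not yet vanished.

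Hence $i(t)=0$ whenever $\bar u\in Z$. Otherwise $w_{i(t)}(\bar u)=w_0(\bar u)$ by Lemma III.4(a). In either case, $\dot u/\alpha$ differs from $w_0(u)$ by as little as we please.

Gronwall's inequality in the time variable $\int\alpha\,dt$ shows that $u$ does remain close to the reference segment until $t_0$. The crossing is transversal, so $t_0$ is finite, and

$$y(t_0)=(0,B_0),\qquad|B_0-B|<B/2,\qquad|z|<\zeta/4 .$$

The time $t_0$ is of order $1/L$, so $f$ has changed by only $O(\delta)$. For small $\tau$, we also have $y\in Q$ on $[t_0-2\tau,t_0)$.

**Step 3: the relay keeps cycling while $H\in\Sigma$.** Put $\lambda_k=\tau\alpha(H(t_k))$. Assume inductively that at a time $t_k$

- $y(t_k)=(0,B_k)$ with $\beta\lambda_k\le B_k\le2B$;
- $y\in Q$ on $[t_k-(1+\eta)\tau,t_k)$;
- $|u-n|\le\zeta/2$ and $|z|\le\zeta/4$.

This holds for $k=0$ when $\tau$ is small.

During the next time $8\tau$, the direction $u$ moves by $o(1)$ and $\alpha$ changes by a factor $1+o(1)$. Thus $\bar u\in Z$ and $T=e_i+O(\kappa+\theta)$. By (6), the function $s\mapsto y(t_k+\tau s)/\lambda_k$ satisfies the hypotheses of Lemma III.3.

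We obtain $t_{k+1}\in(t_k+2\tau,t_k+7\tau)$, with the required history in $Q$, such that

$$\bigl(\beta+\tfrac1{2000}\bigr)\lambda_k\le B_{k+1}\le\max(B_k,\lambda_k)-\lambda_k/2.\tag{9}$$

Since $\lambda_{k+1}/\lambda_k=1+o(1)$, the first hypothesis is restored.

Throughout the cycle $|y|\le3B$, and so $|\Lambda u|\le4B$. By Lemma III.4(a) and (6), $|z|$ decreases whenever it equals $\zeta/4$, so it never exceeds that value. Lemma III.4(b) then restores the third hypothesis.

**Step 4: the drift.** Put $V=D_0+\delta\,\ell(y)$. Both $V$ and $D$ equal $f+O(\delta)$. Recall that $\langle e_i,a_i\rangle=-d_i(F_i)$. For $t\ge t_0$, (5), (6) and (7) give

$$\dot V=\frac{k_T(f)}{f}\Bigl(A\,c(t)-\chi(f)\langle p,Mp\rangle\Bigr),\qquad\frac c2\le c(t)\le\frac{3c}2 ,$$

whichever branch is being applied.

At $f=2R$, the bracket is at most $-\chi(2R)/(4C_0)$, so it is negative for $f$ near $2R$. For $r\le f\le2r_*$, it is at least $\chi(2R)/(8C_0)$. Therefore

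$$\min\{V(t_0),\tfrac32r_*\}\le V(t)\le2R ,$$

and $V\ge\frac32r_*$ after a time bounded independently of $H_0$ and $\tau$.

For small $\delta$, these bounds keep $H$ a fixed distance from the boundary of $\Sigma$. The induction in Step 3 thus continues forever, and the bounds on $D$ follow. All estimates were uniform over the $C^1$ neighborhood of the model curve. ∎

The example also has consequences without delay. A *Krasovskii solution* of (1) is a trajectory whose twist lies almost everywhere in the convex hull of the values of (1) over all closest points.

**Corollary III.8.** For the curves of Theorem III.7 and every $H_0\in U$:

1. no trajectory of the undelayed field from $H_0$ reaches the curve, or converges to it, without first entering $\mathcal P$;
2. some Krasovskii solution from $H_0$ eventually stays in $\mathcal P$, at distance at least $r_*$ from the curve.

*Proof.* Lemma III.6 and Step 2 are also valid for $\tau=0$. At time $t_0$ we have $D=D_0=D_1$, so there are two closest points. This proves 1.

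By (9), the delayed trajectories satisfy $|y|=O(\tau)$ after a time bounded independently of $\tau$. They are uniformly Lipschitz, so a subsequence converges locally uniformly as $\tau\to0$. The Krasovskii inclusion is upper semicontinuous on $\Sigma$ with compact convex values. Uniform limits of approximate solutions of such an inclusion are solutions [13, §7]. The limit eventually has $y=0$, hence at least three closest points, and $D\ge r_*$. ∎

This is consistent with the main theorem of [1], which allows convergence to $\mathcal P$ and then invokes escape maneuvers. It shows that this alternative cannot be confined to a null set of initial states.

### G. Particular case of Euclidean space

**Corollary III.9.** Let $m\ge3$, let $R>0$ and $\varepsilon\in(0,1)$, and let $k_N/k_T$ be nondecreasing. There is a smooth constant-speed closed curve in $\{|x|\le\varepsilon\}\subset\mathbb R^m$ with the following property. For every sufficiently small delay $\tau>0$, all but a fraction $\varepsilon$ of the initial states in $\{|x|\le R\}$ end up at a distance between $R/8$ and $3R$ from the curve, and stay there.

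*Proof.* Apply Theorem III.7 with $R_0=\infty$ and $C_0=1$. ∎

States of $U$ that start closer than $R/8$ are thus driven away from the curve. By Proposition III.2, fast sampling without latency brings every one of them arbitrarily close to it.

The gains used in the experiment of [1] have an increasing ratio. Since the speed is constant, the corollary also applies to the field with a unit tangent, provided the tangential gain is $Lk_T$.

## IV. Conclusion

In every dimension $m\ge3$, and for every regular distance and every choice of distance-dependent gains, there is a $C^1$-open set of curves for which the closest-point field has no delay margin on most of a ball around the curve. The cause is a stable oscillation among three closest points. Each branch of the field approaches its own point, but the delay applies it when another point has become the closest, and the net motion is outward. A general almost global guarantee that tolerates delay therefore requires a change to the controller, for instance smoothing or memory, or a restriction on the curve.

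The example is a worst case. The curve is long and tightly wound, we have not estimated $\tau_0$, and we make no claim about the curve used in the experiment of [1]. Our delay model also requires the sampling period to be small compared with the latency. It remains open whether such an example exists in dimension two, whether one exists when the latency is about one sampling period, and whether the ball can be taken arbitrarily large on $\mathrm{SE}(3)$.
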